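# Matrix-Free Design of Majorizers: Nearly Matching Bounds for Every Convex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorize-minimize algorithms replace a Hessian $H$, often available only through multiplications, with a structured matrix that dominates it. For every compact convex family of candidate matrices, we determine up to polylogarithmic factors how tight a majorizer can be designed from $n$ multiplications by $H$. The answer is the factor by which an $n$-sample Gaussian covariance can overestimate the support function of the family. For majorizers $K^{\mathsf H}DK$, with any $K$ and any norm as the cost of $D$, polylogarithmically many multiplications give a $(1+\varepsilon)$-optimal design, regardless of conditioning. When tightness is measured in a norm on the unknown image, inexpensive design is possible exactly when that norm has a small type-2 constant. It follows that regularized least squares admits the accelerated $1/n^2$ rate in all such norms, including norms in which general smooth convex functions do not.

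## I. Introduction

A majorizer of an $N\times N$ matrix $H\succeq0$ is a matrix $\widetilde M\succeq H$. It sets the step of a majorize-minimize (MM) algorithm, and a tighter majorizer gives a better convergence bound. Most majorizers used in imaging come from inequalities adapted to one application [2], [3]. McGaffin and Fessler [1] proposed computing them instead: choose a matrix $K$, then find the diagonal $D$ of least weighted Euclidean norm with $K^{\mathsf H}DK\succeq H$. In applications such as X-ray CT, $H$ cannot be stored and multiplying by it is the dominant expense.

The method of [1] ascends a nonconcave dual function of one vector and scales the result by three. It has no bound on the number of multiplications. Its dual can also have a gap, contrary to Appendix A of [1]. For example, take $H=I_2$, unit weights, and the six unit eigenvectors of the Pauli matrices as the rows of $K$. The primal value is $1/3$, while the dual function $\|z\|^2-\|z\|^4$ has maximum $1/4$.

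This paper asks which structures can be designed from few multiplications, and how well. Let $\mathcal M$ be a known compact convex set of positive semidefinite matrices, at least one of them positive definite. The design problem is

$$\alpha^*(H)=\min\{\alpha:\ H\preceq\alpha M\text{ for some }M\in\mathcal M\}.\tag{1}$$

We use real matrices, which loses nothing because a Hermitian matrix acts as a real symmetric matrix of twice the size. The problem of [1] is the case

$$\mathcal M=\{M(d):\ d\ge0,\ \|d\|\le1\},\qquad M(d)=\sum_{i=1}^m d_iA_i,\tag{2}$$

where each $A_i\succeq0$ comes from one weighted row of $K$ and the norm is Euclidean.

An algorithm may multiply adaptively chosen vectors by $H\ne0$, and it returns $\alpha$ and $M\in\mathcal M$. Only these multiplications are counted. The algorithm has *loss* $\rho$ if, for every $H$, it achieves $H\preceq\alpha M$ and $\alpha\le\rho\,\alpha^*(H)$ with probability at least $2/3$. Let $\rho_n$ be the infimum of the losses attainable with $n$ multiplications.

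Write $\langle A,B\rangle=\operatorname{tr}A^{\mathsf T}B$, and define

$$h(W)=\max_{M\in\mathcal M}\langle M,W\rangle,\qquad \tau_r=\sup_{W\succeq0,\ W\ne0}\frac{\mathbb E\,h(\widehat W_r)}{h(W)},\tag{3}$$

where $\widehat W_r=\frac1r\sum_{l\le r}y_ly_l^{\mathsf T}$ with independent $y_l\sim\mathcal N(0,W)$. Since $h$ is convex and monotone, $\tau_r\ge1$ and $r\tau_r$ is nondecreasing. Throughout, $\Lambda=1+\log N$, and $c,C$ denote positive absolute constants.

**Theorem 1.** *For every such $\mathcal M$:*

*(a) For $r\ge1$ and $\varepsilon,\delta\in(0,1/2)$, there is an algorithm that uses at most $Cr\varepsilon^{-19}\Lambda^4\log(\Lambda/(\varepsilon\delta))$ multiplications and, with probability at least $1-\delta$, achieves*
$$H\preceq\alpha M,\qquad \alpha\le(1+\varepsilon)\,\tau_r\,\alpha^*(H).$$

*(b) For every $n\ge1$, $\rho_n\ge c\,\tau_n/\Lambda^3$.*

*Consequently, for all $n\ge C\Lambda^5$,*
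$$c\Lambda^{-3}\tau_n\le\rho_n\le C\Lambda^5\tau_n.$$

The last upper bound follows from (a) with $r=\lfloor n/(C\Lambda^5)\rfloor$, because $\tau_r\le(n/r)\tau_n$. Some dependence on $\log N$ is unavoidable even for $\mathcal M=\{I\}$ [4].

Several earlier results are close. For diagonal majorizers with trace cost, (1) is dual to a max-cut-type relaxation, to which matrix multiplicative weights applies [5]. Jambulapati et al. [6] treat the cone generated by arbitrary $A_i\succeq0$ with a two-sided objective, $H\preceq M(d)\preceq\kappa H$. Their cost is polynomial in the best $\kappa$, which may be infinite in our setting. Amsel et al. [7] study approximation in Frobenius norm, where a $q$-dimensional linear family can require about $\sqrt q$ multiplications. In contrast, majorization from (2) will require a number only logarithmic in $m$. Bhattiprolu, Lee and Naor [8] connected type 2 with the computational complexity of maximizing an explicitly given quadratic form over a convex body. We know of no earlier characterization of the multiplications needed for (1).

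## II. Methods

Fix $r$ and write $\tau=\tau_r$; any upper bound on $\tau_r$ may be used instead. We take $\varepsilon\le1/100$ and obtain the factor $1+C\varepsilon$, which suffices after rescaling $\varepsilon$. For matrices, $\|\cdot\|_p$ is the Schatten norm. For $Z\succeq0$, put

$$v^*(Z)=\inf\{\langle Z,M^{-1}\rangle:\ M\in\mathcal M,\ M\succ0\}.$$

We repeatedly use a standard bound [9]. If $A\succeq0$, the average of $\xi^{\mathsf T}A\xi$ over $s$ independent samples $\xi\sim\mathcal N(0,Z)$ estimates $\langle A,Z\rangle$ with

$$\Pr\big\{\text{relative error}>2\sqrt{x/s}+2x/s\big\}\le2e^{-x}.\tag{4}$$

The algorithm alternates between two steps. Power iteration produces Gaussian samples from the directions that the current matrix majorizes worst, and a new member of $\mathcal M$ is fitted to those samples. The fitting step is the main difficulty, because there are far fewer samples than dimensions.

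**Lemma 2.** *Let $M\in\mathcal M$ be positive definite, and let $Z\succeq0$ be nonzero and unknown. From $Cr\varepsilon^{-13}\Lambda\log(\Lambda/(\varepsilon\delta))$ independent samples of $\mathcal N(0,Z)$, one can find $M'\in\mathcal M$ such that, with probability at least $1-\delta$,*

$$M'\succeq\varepsilon M,\qquad\langle Z,M'^{-1}\rangle\le\tau v^*(Z)+24\varepsilon\langle Z,M^{-1}\rangle.\tag{5}$$

Section II-B gives the procedure, and Appendices A and B prove the lemma. Appendix C analyzes the outer iteration. Appendix E proves Theorem 1(b).

### A. Descent on the majorized spectrum

Let $p$ be the smallest even integer with $p\ge\Lambda/\varepsilon$, and let $\gamma=\varepsilon^3/p$. For the current $M\succ0$, define

$$S=H^{1/2}M^{-1}H^{1/2},\qquad J=\|S\|_p,\qquad Z=H^{1/2}S^{p-1}H^{1/2}.$$

Then $H\preceq JM$ and $\langle Z,M^{-1}\rangle=J^p$. These matrices are not formed. For a standard Gaussian vector $g$, the vector

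$$\xi=(HM^{-1})^{p/2}M^{1/2}g\tag{6}$$

has covariance $(HM^{-1})^{p-1}H=Z$ and costs $p/2$ multiplications.

Initialize $M$ to maximize $\det M$ over $\mathcal M$. At each iteration, obtain $M'$ from Lemma 2 and update

$$M\leftarrow(1-\gamma)M+\gamma M'.$$

This is a conditional-gradient relative of sketched matrix multiplicative weights [5]. Appendix C shows that if (5) always holds, then after $\lceil\Lambda/(\gamma\varepsilon)\rceil$ iterations

$$J\le(1+C\varepsilon)\,\tau\,\alpha^*(H).\tag{7}$$

### B. Fitting to Gaussian samples

Change coordinates so that the current matrix is $I$; this leaves $\tau_r$ unchanged. Estimate $\operatorname{tr}Z$ by (4), and rescale the samples so that $1/3\le\operatorname{tr}Z\le1$. Define

$$\mathcal M_\varepsilon=(1-\varepsilon)\mathcal M+\varepsilon I\subset\mathcal M,\qquad \mathcal C_1=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\},$$

$$v(\Sigma)=\min_{M\in\mathcal M_\varepsilon}\langle\Sigma,M^{-1}\rangle.$$

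Since $I\in\mathcal M_\varepsilon$, we have $v\le1$ on $\mathcal C_1$.

We do not try to estimate $Z$. We keep a set of candidate covariances and design for the hardest one. The following test rules out any candidate that is much harder than $Z$.

**Lemma 3.** *Given $M\in\mathcal M_\varepsilon$, $\Sigma\in\mathcal C_1$ and $r$ samples of $\mathcal N(0,Z)$, one can form a random matrix $B$ with*

$$0\preceq B\preceq\varepsilon^{-1}M^{-1},\qquad\mathbb E\langle\Sigma-Z,B\rangle\ge v(\Sigma)-\tau v^*(Z)-4\varepsilon.$$

To ensure that few candidates need testing, we add an entropy term, in the spirit of [10]:

$$F(M,\Sigma)=\langle\Sigma,M^{-1}\rangle+\frac{\varepsilon}{\Lambda}\operatorname{Ent}\big(\varepsilon M^{-1/2}\Sigma M^{-1/2}\big),\qquad\operatorname{Ent}(U)=\operatorname{tr}(U-U\log U).$$

Appendix B shows that $F$ is convex in $M$ and concave in $\Sigma$. For $j=1,2,\dots$, perform the following steps until $\mathcal C_j$ is empty.

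1. Find a saddle point $(M_j,\Sigma_j)$ of $F$ on $\mathcal M_\varepsilon\times\mathcal C_j$.
2. Let $B_j$ be the average of $s$ independent test matrices for $(M_j,\Sigma_j)$.
3. Set $\mathcal C_{j+1}=\{\Sigma\in\mathcal C_j:\langle\Sigma_j-\Sigma,B_j\rangle\ge\varepsilon/2\}$.

Finally, estimate each $\langle Z,M_j^{-1}\rangle$ from fresh samples and return the $M_j$ with the smallest estimate.

### C. Ensuring majorization

After the last outer iteration, estimate $J^p=\mathbb E\,\xi^{\mathsf T}M^{-1}\xi$ to relative error $1/2$, using (4) and (6). Call the estimate $\hat e$, and return $M$ with $\alpha=(2\hat e)^{1/p}$. Then $J\le\alpha\le3^{1/p}J$. Thus $\alpha M\succeq H$, and (7) bounds $\alpha$.

There are $O(\Lambda^2\varepsilon^{-5})$ outer iterations, and each sample costs $O(\Lambda/\varepsilon)$ multiplications. Dividing the failure probability among the iterations and applying Lemma 2 proves Theorem 1(a).

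### D. Low-memory fitting

The general fitting procedure manipulates $N\times N$ matrices. For the Euclidean cost of [1], these can be avoided.

**Proposition 4.** *For (2) with the Euclidean norm, (5) holds with $\tau$ replaced by $1+C\varepsilon$, with probability at least $1-\delta$, using*
$$C\varepsilon^{-2}\log^3(m/\varepsilon)\log(m/(\varepsilon\delta))$$
*samples. The procedure keeps only one batch of samples and a constant number of vectors in $\mathbb R^m$. It solves convex programs in $d$ whose values and gradients are obtained by solving linear systems with matrices $M(d)$.*

Appendix D gives the proof. In this case the outer iteration can start from $M(\mathbf1/\sqrt m)$, and $M^{1/2}g$ in (6) can be replaced by $K^{\mathsf T}D^{1/2}g$.

## III. Examples

### A. Circulant, diagonal and downsampled structures

Suppose $\mathcal M$ lies in the cone generated by $A_1,\dots,A_m\succeq0$. Then

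$$h(\widehat W_r)\le h(W)\max_i\frac{\langle A_i,\widehat W_r\rangle}{\langle A_i,W\rangle},$$

where indices with zero denominator can be omitted. A union bound in (4), followed by integration, gives

$$\tau_r\le1+C\sqrt{\log(2m)/r}+C\log(2m)/r.$$

Taking $r=\lceil C\varepsilon^{-2}\log(2m)\rceil$ in Theorem 1(a) yields the following.

**Corollary 5.** *For any $K$ with $m$ rows and full column rank, and any norm on $d\ge0$, a majorizer $K^{\mathsf H}\operatorname{diag}(d)K\succeq H$ with cost at most $1+\varepsilon$ times the optimum can be found with probability at least $1-\delta$ from*
$$\operatorname{poly}(1/\varepsilon)\,\Lambda^4\log(2m)\log(\Lambda/\delta)$$
*multiplications by $H$.*

This includes every structure tested in [1]. The count does not depend on the conditioning of $H$ or $K$.

### B. Block-separable surrogates

Block-separable designs are suggested in [1] for distributed computing. Let $\mathcal M$ consist of the positive semidefinite block-diagonal matrices with blocks of size $b$ and trace at most one. Then $h(W)=\max_j\|W_{jj}\|_\infty$.

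For $W=I$, each block of $\widehat W_r$ has expected trace $b$ and rank at most $r$, so $\tau_r\ge b/r$. Standard bounds on the norms of Gaussian matrices [11] give $\tau_r\le C(1+(b+\Lambda)/r)$. Up to powers of $\Lambda$, the optimal loss is therefore $1+b/n$. About $b$ multiplications are necessary and sufficient for constant loss.

### C. Regularized least squares in general norms

Let $\|\cdot\|$ be any norm on $\mathbb R^N$, and take

$$\mathcal M=\{M\succeq0:\ x^{\mathsf T}Mx\le\|x\|^2\text{ for all }x\}.$$

Then $\alpha^*(H)=L:=\max_{\|x\|\le1}x^{\mathsf T}Hx$, the smoothness constant in this norm. The Gaussian type-2 constant $T$ is the least number such that $\mathbb E\|\sum_jg_jx_j\|^2\le T^2\sum_j\|x_j\|^2$ for all finite sequences $(x_j)$.

We claim that $\tau_1=T^2$. Note that $h(xx^{\mathsf T})=\|x\|^2$. Taking $W=\sum_jx_jx_j^{\mathsf T}$ gives $T^2\le\tau_1$. Conversely, suppose $h(W)\le1$. Then $W$ is dominated by a member of $\operatorname{conv}\{xx^{\mathsf T}:\|x\|\le1\}$, since otherwise a separating functional would be a matrix $M\in\mathcal M$ with $\langle M,W\rangle>1$. Hence $\mathbb E\|y\|^2\le T^2$ for $y\sim\mathcal N(0,W)$.

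**Corollary 6.** *With probability at least $2/3$, $C\Lambda^5$ multiplications give a positive definite $\widetilde M\succeq H$ satisfying $x^{\mathsf T}\widetilde Mx\le2T^2L\|x\|^2$ for all $x$. Conversely, $n\rho_n\ge cT^2/\Lambda^3$ for every $n$.*

The converse uses $n\tau_n\ge\tau_1$. Thus polylogarithmic loss is attainable with polylogarithmically many multiplications if and only if $T$ is polylogarithmic.

Now let $f(x)=\frac12x^{\mathsf T}Hx+\psi(x)$ have a minimizer $x^*$. Here $\psi$ is a known closed convex function containing the linear term, the regularizer and the constraints. Running FISTA [12] in the metric $\widetilde M$ for $n$ further multiplications gives

$$f(x_n)-f(x^*)\le\frac{4T^2L\,\|x_0-x^*\|^2}{(n+1)^2}.\tag{8}$$

The constant $T^2$ is $O(q)$ for $\ell_q$ with $q\ge2$, $O(\log m)$ for $\|Kx\|_\infty$, and $O(\Lambda)$ for the spectral norm. For general $L$-smooth convex functions on the unit $\ell_q$ ball, deterministic methods with $n\le N$ have worst-case error at least $cL/(\min\{q,\Lambda\}\,n^{1+2/q})$ [13]. For boxes, a rate like (8) also follows from coordinatewise adaptive methods [14] and the existence of good diagonal majorizers. The bound (8) requires no coordinate structure.

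## IV. Conclusions and future work

The single parameter $\tau_n$ determines the best majorizer obtainable from $n$ multiplications, up to powers of $\log N$, for every compact convex family. It shows that all structures $K^{\mathsf H}DK$ can be designed almost optimally with few multiplications, and it identifies structures that cannot.

The exponents have not been optimized, and no experiments are reported. The bounds count multiplications by $H$ and do not bound the time spent on computations involving only $\mathcal M$ and the samples. Reducing that work, and extending Proposition 4 to all costs, remain open.

## Appendix A. The test matrix

We prove Lemma 3. For $X\in\mathbb R^{N\times r}$, define

$$\varphi_0(X)=\max_{Y\in\mathbb R^{N\times r}}\Big\{2\langle X,Y\rangle-\varepsilon\langle M,YY^{\mathsf T}\rangle-\tau^{-1}h(YY^{\mathsf T})\Big\}.$$

The function $Y\mapsto h(YY^{\mathsf T})$ is convex, so $\varphi_0$ is a Moreau envelope. Both $\varphi_0$ and $\varepsilon^{-1}\langle M^{-1},XX^{\mathsf T}\rangle-\varphi_0$ are therefore convex.

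Let $\varphi(X)=\mathbb E\varphi_0(X+\sigma\Xi)$, where $\Xi$ is standard Gaussian and $\sigma^2=\varepsilon^3/(rN)$. Then $\varphi$ is smooth and has the same two convexity properties. Its Hessian block for column $l$ satisfies

$$0\preceq\nabla^2_{ll}\varphi\preceq2\varepsilon^{-1}M^{-1}.$$

Since $M\succeq\varepsilon I$, we also have $\varphi_0\le\varphi\le\varphi_0+\varepsilon$.

Let $G$ have the $r$ samples, divided by $\sqrt r$, as its columns. Independently draw $\Gamma$ with independent $\mathcal N(0,\Sigma/r)$ columns, and draw $t$ uniformly from $[0,1]$. Set

$$X_t=\sqrt t\,\Gamma+\sqrt{1-t}\,G,\qquad B=\frac1{2r}\sum_{l=1}^r\nabla^2_{ll}\varphi(X_t).$$

Then $0\preceq B\preceq\varepsilon^{-1}M^{-1}$. Gaussian integration by parts [11, Ch. 7] gives

$$\frac{d}{dt}\mathbb E\varphi(X_t)=\frac1{2r}\sum_l\big\langle\Sigma-Z,\ \mathbb E\nabla^2_{ll}\varphi(X_t)\big\rangle.$$

Integrating over $t$,

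$$\mathbb E\langle\Sigma-Z,B\rangle=\mathbb E\varphi(\Gamma)-\mathbb E\varphi(G).\tag{9}$$

For every positive definite $M'\in\mathcal M$,

$$\varphi_0(G)\le\max_Y\big\{2\langle G,Y\rangle-\tau^{-1}\langle M',YY^{\mathsf T}\rangle\big\}=\tau\langle GG^{\mathsf T},M'^{-1}\rangle.$$

Thus $\mathbb E\varphi(G)\le\tau v^*(Z)+\varepsilon$.

For the other term, let $M_\Sigma\in\mathcal M_\varepsilon$ attain $v=v(\Sigma)$, and put $W=M_\Sigma^{-1}\Sigma M_\Sigma^{-1}$. First-order optimality gives

$$\langle M'',W\rangle\le\langle M_\Sigma,W\rangle=v\qquad\text{for all }M''\in\mathcal M_\varepsilon.$$

In particular, $\langle M,W\rangle\le v$ and $h(W)\le v/(1-\varepsilon)$. Choose $Y=M_\Sigma^{-1}\Gamma$ in the definition of $\varphi_0(\Gamma)$. Then $\mathbb E\langle\Gamma,Y\rangle=v$, and $YY^{\mathsf T}$ is distributed as $\widehat W_r$. By (3),

$$\mathbb E\varphi(\Gamma)\ge2v-\varepsilon v-\frac v{1-\varepsilon}\ge v-3\varepsilon.$$

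Substituting both bounds in (9) completes the proof. ∎

## Appendix B. Correctness of the fitting procedure

We prove Lemma 2. By (4), the initial normalization succeeds with probability at least $1-\delta/3$ using $C\log(3/\delta)$ samples. Condition on this event.

*Properties of $F$.* The argument $U=\varepsilon M^{-1/2}\Sigma M^{-1/2}$ has trace at most one, so $0\le\operatorname{Ent}(U)\le\Lambda$. Hence

$$\langle\Sigma,M^{-1}\rangle\le F(M,\Sigma)\le\langle\Sigma,M^{-1}\rangle+\varepsilon.\tag{10}$$

For $\Sigma\succ0$, we have $F=\operatorname{tr}\chi(\varepsilon^{-1}\Sigma^{-1/2}M\Sigma^{-1/2})$, where the matrix argument dominates $I$ and

$$\chi(x)=\frac1{\varepsilon x}+\frac\varepsilon\Lambda\,\frac{1+\log x}{x},\qquad \chi''(x)=x^{-3}\Big(\frac2\varepsilon+\frac\varepsilon\Lambda(2\log x-1)\Big)>0\quad(x\ge1).$$

Thus $F$ is convex in $M$. This extends to singular $\Sigma$ by continuity.

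For concavity, let $D(U\Vert V)=\operatorname{tr}(U\log U-U\log V-U+V)$. If $U,V$ have traces $a,b\in(0,1]$, the quantum Pinsker inequality gives

$$
\begin{aligned}
D(U\Vert V)&=aD(U/a\Vert V/b)+a\log(a/b)-a+b\\
&\ge\tfrac a2\|U/a-V/b\|_1^2+\tfrac12(a-b)^2\ \ge\ \tfrac14\|U-V\|_1^2.
\end{aligned}
$$

The final bound also holds when $U=0$. With $\bar U=(U+U')/2$, it follows that

$$\operatorname{Ent}(\bar U)-\frac{\operatorname{Ent}(U)+\operatorname{Ent}(U')}2=\frac{D(U\Vert\bar U)+D(U'\Vert\bar U)}2\ge\frac{\|U-U'\|_1^2}{16}.\tag{11}$$

So $F$ is continuous and convex-concave on compact convex sets, and the saddle points exist.

*Number of rounds.* Suppose $\mathcal C_{j+1}$ is nonempty. Let $U,U'$ be the entropy arguments for $(M_j,\Sigma_j)$ and $(M_j,\Sigma_{j+1})$. Since $0\preceq B_j\preceq\varepsilon^{-1}M_j^{-1}$,

$$\varepsilon/2\le\langle\Sigma_j-\Sigma_{j+1},B_j\rangle\le\varepsilon^{-2}\|U-U'\|_1.$$

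The matrix $\Sigma_j$ maximizes $F(M_j,\cdot)$ on $\mathcal C_j$, which contains the midpoint of $\Sigma_j$ and $\Sigma_{j+1}$. Therefore (11) gives

$$F(M_{j+1},\Sigma_{j+1})\le F(M_j,\Sigma_{j+1})\le F(M_j,\Sigma_j)-\frac{\varepsilon^7}{32\Lambda}.$$

The saddle values lie in $[0,2]$ by (10). There are thus at most $\nu=1+64\Lambda\varepsilon^{-7}$ rounds.

*Quality of the result.* For each test matrix, $|\langle\Sigma_j-Z,B\rangle|\le\varepsilon^{-2}$. Take $s=\lceil8\varepsilon^{-6}\log(3\nu/\delta)\rceil$. By Hoeffding's inequality and Lemma 3, with probability at least $1-\delta/3$ every round satisfies

$$\langle\Sigma_j-Z,B_j\rangle\ge v(\Sigma_j)-\tau v^*(Z)-\tfrac92\varepsilon.$$

Since $Z\in\mathcal C_1$ and the final set is empty, some $j$ has $Z\in\mathcal C_j\setminus\mathcal C_{j+1}$. For that $j$, the left side is less than $\varepsilon/2$, so $v(\Sigma_j)\le\tau v^*(Z)+5\varepsilon$. The saddle property and (10) now give

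$$\langle Z,M_j^{-1}\rangle\le F(M_j,Z)\le F(M_j,\Sigma_j)\le v(\Sigma_j)+\varepsilon\le\tau v^*(Z)+6\varepsilon.$$

Every $\langle Z,M_i^{-1}\rangle$ is at most $1/\varepsilon$. By (4), $C\varepsilon^{-4}\log(\nu/\delta)$ fresh samples estimate all of them within $\varepsilon$, with probability at least $1-\delta/3$. The selected matrix then has value at most

$$\tau v^*(Z)+8\varepsilon\le\tau v^*(Z)+24\varepsilon\operatorname{tr}Z.$$

It also dominates $\varepsilon I$, so (5) holds in the original coordinates. The total number of samples is $O(rs\nu)$. ∎

## Appendix C. Convergence of the outer iteration

We prove (7). Write $\alpha^*=\alpha^*(H)$, and let $M^*$ attain (1). The determinant maximizer $M_0$ satisfies $\langle M_0^{-1},M^*\rangle\le N$ by first-order optimality. Initially, therefore, $J\le\operatorname{tr}S\le N\alpha^*$.

Approximating $M^*$ by positive definite members of $\mathcal M$ and using Hölder's inequality gives

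$$v^*(Z)\le\alpha^*\operatorname{tr}S^{p-1}\le\alpha^*N^{1/p}J^{p-1}\le e^\varepsilon\alpha^*J^{p-1}.$$

Let $S'=H^{1/2}M'^{-1}H^{1/2}$. By (5),

$$\operatorname{tr}(S^{p-1}S')\le e^\varepsilon\tau\alpha^*J^{p-1}+24\varepsilon J^p,\qquad\|S'-S\|_p\le2J/\varepsilon.$$

The inverse is operator convex, so the updated value satisfies $J_+\le\|S+\gamma(S'-S)\|_p$. For $p\ge2$, the squared Schatten norm exceeds its linearization by at most $p-1$ times the squared norm of the increment [15]. Hence

$$
\begin{aligned}
J_+^2&\le J^2+2\gamma J^{2-p}\big(\operatorname{tr}(S^{p-1}S')-J^p\big)+4p\gamma^2J^2/\varepsilon^2\\
&\le J^2\Big(1-2\gamma\big(1-26\varepsilon-e^\varepsilon\tau\alpha^*/J\big)\Big).
\end{aligned}
$$

Put $\bar J=e^\varepsilon\tau\alpha^*/(1-27\varepsilon)$. Whenever $J\ge\bar J$, we have $J_+\le e^{-\gamma\varepsilon}J$. In every case $J_+\le J/(1-\gamma)$, since the updated matrix dominates $(1-\gamma)M$. Thus $J$ falls below $\bar J$ within $\lceil\Lambda/(\gamma\varepsilon)\rceil$ iterations and afterwards stays below $\bar J/(1-\gamma)$. ∎

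For the start in Section II-D, $M^*\preceq\sqrt m\,M_0$, so initially $J\le e^\varepsilon\sqrt m\,\alpha^*$. The same argument applies with $1+\log m$ in place of $\Lambda$ in the iteration count.

## Appendix D. Low-memory fitting

We prove Proposition 4. Define

$$\mathcal D=\{d\ge0:\|d\|_2\le1\},\qquad\theta=\varepsilon/\sqrt m,\qquad k=\lceil2\log_2(1/\theta)\rceil,\qquad\eta=\varepsilon/k.$$

Let $u(d)=\langle Z,M(d+\theta\mathbf1)^{-1}\rangle$, so that $\min_{\mathcal D}u\le v^*(Z)$. Let $\hat u$ be the same function with $Z$ replaced by the sample covariance $\widehat Z$ of $C\eta^{-2}\log(mk/\delta)$ samples.

We first show that, for a fixed nonempty compact convex set $\mathcal K\subset\mathcal D$ on which $u$ has minimizer $d^\circ$,

$$\hat u(d^\circ)\le(1+\eta)u(d^\circ),\qquad\min_{\mathcal K}\hat u\ge(1-3\eta)u(d^\circ)\tag{12}$$

with probability at least $1-\delta/(2k)$. Put $P=M(d^\circ+\theta\mathbf1)^{-1}$. By (4), the inner products of $Z$ with $P$ and with all the matrices $PA_iP$ are estimated to relative error $\eta$. For $d\in\mathcal K$, the tangent inequality for the inverse then gives

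$$
\begin{aligned}
\hat u(d)&\ge2\langle\widehat Z,P\rangle-\langle M(d+\theta\mathbf1),P\widehat ZP\rangle\\
&\ge2(1-\eta)u(d^\circ)-(1+\eta)\langle M(d+\theta\mathbf1),PZP\rangle.
\end{aligned}
$$

The last inner product is at most $u(d^\circ)$ by first-order optimality. This proves (12).

Maintain a center $z\in\mathcal D$ and a radius $R$, starting from $z=0$ and $R=1$. In each round, let $\mathcal K$ and $\mathcal K'$ be the intersections of $\mathcal D$ with the balls about $z$ of radii $R$ and $R/\sqrt2$. Draw fresh samples, so that (12) holds for both sets. With $\lambda=(1+\eta)/(1-3\eta)$, let $z'$ be the Euclidean projection of $z$ onto

$$\{d\in\mathcal D:\ \hat u(d)\le\lambda\min\nolimits_{\mathcal K}\hat u\}.$$

By (12), this convex set contains the minimizer $d^\circ$ of $u$ on $\mathcal K$. There are two cases.

- If $\|z'-z\|_2>R/\sqrt2$, replace $z$ by $z'$. The projection inequality gives $\|d^\circ-z'\|_2^2\le R^2/2$.
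- Otherwise keep $z$. Then $z'\in\mathcal K'$, and (12) gives $\min_{\mathcal K'}u\le\lambda^2u(d^\circ)$.

In either case, replace $R$ by $R/\sqrt2$. The minimum of $u$ over the current ball grows by a factor of at most $\lambda^2$.

After $k$ rounds, $R\le\theta$ and $\lambda^{2k}\le1+C\varepsilon$. Some $d\in\mathcal D$ therefore satisfies $d\le z+\theta\mathbf1$ and $u(d)\le(1+C\varepsilon)v^*(Z)$. Since $\|z+2\theta\mathbf1\|_2\le1+2\varepsilon$, the matrix

$$M'=\frac{1-\varepsilon}{1+2\varepsilon}\,M(z+2\theta\mathbf1)+\varepsilon M$$

lies in $\mathcal M$ and has the required properties. ∎

## Appendix E. The lower bound

We prove Theorem 1(b). If $n\ge N$, then $\tau_n\le C$, because $\widehat W_n\preceq n^{-1}\|g\|_\infty^2W$ for an $N\times n$ standard Gaussian matrix $g$. Since $\rho_n\ge1$, assume $n<N$ and set $r=n+1$.

Fix $W\succeq0$ with $h(W)=1$. For matrices with $N$ rows, define

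$$\|Y\|_\sharp=\max_{M\in\mathcal M}\|M^{1/2}Y\|_1,\qquad a_s=\mathbb E\|W^{1/2}g_s\|_\sharp,$$

where $g_s$ is an $N\times s$ standard Gaussian matrix. Write $g=g_r$. By the Cauchy–Schwarz inequality,

$$\|W^{1/2}X\|_\sharp\le\|X\|_2.\tag{13}$$

*Step 1: comparison with $h$.* Let $Y=W^{1/2}g$ and $s\le r$. Take $k=\lfloor r/s\rfloor$ disjoint blocks $Y_1,\dots,Y_k$ of $s$ columns. Let $M_j$ attain $\|Y_j\|_\sharp$, and let $M$ be the average of the $M_j$. The matrix $M^{1/2}Y$ has the same nonzero singular values as the vertical stack of the matrices $k^{-1/2}M_j^{1/2}Y$. A nuclear norm is at least the sum of the nuclear norms of the diagonal blocks, so $a_r\ge\sqrt k\,a_s$. Thus $a_s^2\le2sa_r^2/r$.

Let $\omega_s=\max_U\|YU\|_\sharp$, over $r\times s$ matrices $U$ with orthonormal columns. These matrices have a $1/2$-net in operator norm of size at most $5^{rs}$. Their convex hull is the operator-norm unit ball, so $\omega_s$ is at most twice the maximum over the net. For fixed $U$, the variable $\|YU\|_\sharp$ has mean $a_s$ and is 1-Lipschitz in $g$ by (13). Gaussian concentration gives

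$$\mathbb E\omega_s^2\le C(a_s^2+rs).$$

For every $M\in\mathcal M$, the $s$th singular value of $M^{1/2}Y$ is at most $\omega_s/s$. Consequently,

$$\mathbb Eh(\widehat W_r)\le\frac1r\sum_{s=1}^r\frac{\mathbb E\omega_s^2}{s^2}\le C\Lambda\Big(1+\frac{a_r^2}{r^2}\Big).\tag{14}$$

*Step 2: a Gaussian instance.* The set

$$\{G\in\mathbb R^{N\times r}:GG^{\mathsf T}\preceq M\text{ for some }M\in\mathcal M\}$$

is convex and equals $\{M^{1/2}O:M\in\mathcal M,\ \|O\|_\infty\le1\}$. Its support function is $\|\cdot\|_\sharp$. The dual norm is therefore $\|G\|_\flat=\alpha^*(GG^{\mathsf T})^{1/2}$.

Choose a measurable $\phi(g)$ with $\|\phi(g)\|_\flat\le1$ and $\langle\phi(g),W^{1/2}g\rangle=\|W^{1/2}g\|_\sharp$. We use Pisier's $K$-convexity theorem [16]: for any normed space $E$, the projection of Gaussian $L_2(E)$ onto linear functions has norm at most $C\log(1+\dim E)$. The linear part $\phi_1(g)=\sum_{i,l}g_{il}\,\mathbb E[g_{il}\phi(g)]$ thus satisfies

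$$\mathbb E\|\phi_1(g)\|_\flat^2\le\kappa^2,\qquad\mathbb E\langle\phi_1(g),W^{1/2}g\rangle=a_r,\qquad\kappa=C\Lambda.$$

Average $\phi_1(gO)O^{\mathsf T}$ over Haar-distributed orthogonal $r\times r$ matrices $O$. Both properties are preserved. The result has the form $\Theta g$ for a fixed $N\times N$ matrix $\Theta$, because $\phi_1$ is a sum of maps $g\mapsto AgB$ and $OBO^{\mathsf T}$ averages to a multiple of $I$. Hence

$$\mathbb E\|\Theta g\|_\flat^2\le\kappa^2,\qquad\operatorname{tr}(\Theta^{\mathsf T}W^{1/2})=a_r/r.$$

For any fixed orthogonal projection $Q$ of rank at most $n$, duality and (13) give

$$r\,|\operatorname{tr}(\Theta^{\mathsf T}W^{1/2}Q)|=|\mathbb E\langle\Theta g,W^{1/2}Qg\rangle|\le\kappa\sqrt{nr}.$$

Therefore

$$\operatorname{tr}\big(\Theta^{\mathsf T}W^{1/2}(I-Q)\big)\ge\beta:=a_r/r-\kappa.\tag{15}$$

*Step 3: one column remains hidden.* Run an algorithm with loss $\rho$ on $H=\Theta gg^{\mathsf T}\Theta^{\mathsf T}$. As in [18], we use the conditional law of a Wishart matrix after adaptive queries. When the algorithm queries $x_i$, reveal $u_i=g^{\mathsf T}\Theta^{\mathsf T}x_i$ and then $gu_i$. These determine $Hx_i$.

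Condition on everything revealed and on the algorithm's randomness. This fixes its output $M$. Let $Q$ project onto the span of the vectors $\Theta^{\mathsf T}x_i$, and let $P$ project onto the orthogonal complement of the vectors $u_i$. Each observation is linear in $g$, with coefficients determined by earlier observations. By induction, $(I-Q)gP$ is conditionally distributed as $(I-Q)g'P$ for a fresh standard Gaussian matrix $g'$.

Since $r>n$, we can choose a unit vector $u$ in the range of $P$. Then $Qgu=0$, so $w=gu$ has conditional law $\mathcal N(0,I-Q)$. Set $y=W^{1/2}w$.

Suppose $\beta>0$. Each of the following events has probability at least $0.9$.

- $\alpha^*(H)\le10\kappa^2$, by Markov's inequality.
- $y^{\mathsf T}My\le10$, since its conditional mean is at most $h(W)=1$.
- $|y^{\mathsf T}\Theta w|\ge c\beta$. Its conditional mean is at least $\beta$ by (15), and every nonzero quadratic polynomial $\zeta$ of a Gaussian vector satisfies $\Pr\{|\zeta|\le t(\mathbb E\zeta^2)^{1/2}\}\le C\sqrt t$ [17].

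With positive probability, all three events occur and the algorithm succeeds. In that case $\Theta ww^{\mathsf T}\Theta^{\mathsf T}\preceq H\preceq\rho\,\alpha^*(H)M$, so

$$c^2\beta^2\le(y^{\mathsf T}\Theta w)^2\le\rho\,\alpha^*(H)\,y^{\mathsf T}My\le100\rho\kappa^2.$$

Thus $a_r/r\le C\kappa\sqrt\rho$. This also holds when $\beta\le0$, since $\rho\ge1$. By (14), $\mathbb Eh(\widehat W_r)\le C\Lambda^3\rho$. Taking the supremum over $W$ and using $\tau_n\le2\tau_{n+1}$ gives $\tau_n\le C\Lambda^3\rho_n$, completing the proof. ∎
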